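# Causal Discovery with Unrestricted Mechanisms under Gaussian-Copula Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent confounding is often modeled by correlations among the errors of a structural equation model. Results that identify the graph of such a model also restrict the form of its equations, typically to additive noise. We remove this restriction. Each variable may respond to its parents through an arbitrary positive conditional density. Only the copula of the errors is Gaussian, with an unknown and possibly dense correlation matrix. For every correlation matrix and generic mechanisms, we find all models that generate the observed distribution with the fewest directed edges. The error correlations are identified up to an explicit linear ambiguity, which disappears for bow-free graphs. The directed graph is then identified exactly as far as it would be by an intervention on every confounded variable. In particular, if all variables in a bow-free graph are confounded, one observational distribution determines the graph and all mechanisms, whereas without confounding it determines only a Markov equivalence class. The identification is stable in total variation, which yields consistent model selection.

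## 1 Introduction

If errors are independent and mechanisms are unrestricted, observational data determine a directed acyclic graph (DAG) only up to Markov equivalence. Latent confounders appear to make matters worse. When every pair of variables is confounded, the graph entails no conditional independence, and constraint-based methods (Spirtes et al., 2000) have nothing to work with.

The usual remedy is to restrict the equations. For linear equations, Wang & Drton (2023) recover bow-free acyclic directed mixed graphs (ADMGs) from non-Gaussian data, Zou et al. (2026) use heteroscedasticity with respect to auxiliary variables, and Asiaee et al. (2026) study sparsest Gaussian representations. Non-linear equations with additive noise are treated by Maeda & Shimizu (2021) and Ashman et al. (2023), and by Li et al. (2024) for correlated Gaussian errors and sublinear functions. Our starting point is Anonymous (2026), who also combine additive noise with correlated Gaussian errors. They study structural identifiability for bow-free graphs and parameter identifiability for ancestral graphs. They ask for larger graph classes in both problems, and for more flexible error models.

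Much less is known without additivity. Monotone mechanisms with independent errors are identified once the causal order is given (Javaloy et al., 2023). Burauel et al. (2024) allow discrete confounding, assuming a known direction, piecewise affine mechanisms and Gaussian mixture errors. Park & Gupta (2012) use a Gaussian copula to correct a linear regression for endogeneity. Closest to our model is that of Balgi et al. (2024), who join two arbitrary monotone mechanisms by a Gaussian copula. Their correlation is not identifiable and serves as a sensitivity parameter. We show that with three or more variables, error correlations can be identified and reveal the directions of edges.

**Contributions.** We keep the correlated Gaussian errors of Anonymous (2026) and let each variable be an arbitrary increasing function of its error.

- We introduce a constraint on quantile residuals that replaces conditional independence under arbitrary error correlations. The corresponding faithfulness condition is generic for every fixed correlation matrix.
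- We characterize observational equivalence completely under this condition. The classes are interventional Markov equivalence classes, with the confounded nodes as targets. Competing models need not be generic, provided they have no more directed edges.
- We determine which mechanisms are identifiable when nothing is assumed about the pattern of confounding. These can include effects along bows for which there is no instrument.
- We show that the population likelihood with a penalty on edges selects the correct class, and we give a consistent estimator. Under dense confounding, $d^3$ constraint checks recover the parents of all $d$ nodes, except for those in a single family.

**Outline.** Section 2 defines the graphs and models. Section 3 states the identifiability results, and Section 4 derives their consequences for learning. Examples and all proofs are in the Appendix.

## 2 Background

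### 2.1 Reduced graphs and their equivalence

Let $G=(V,D,B)$ be an ADMG on $V=[d]$, with directed edges $D$ and bidirected edges $B$. We also write $D$ for the DAG $(V,D)$. Adjacency always refers to $D$. The parents and children of $v$ are $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$, and its *family* is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. A set of nodes is *ancestral* if it contains the parents of its members. Primes refer to a second graph or model.

Two DAGs are Markov equivalent if they have the same skeleton and v-structures. The same densities then factorize over both (Verma & Pearl, 1990). An edge $u\to v$ is *covered* if $\mathrm{fa}(u)=\mathrm{pa}(v)$. We use two results of Chickering (1995). Reversing a covered edge gives a Markov equivalent DAG. Conversely, if $D'\ne D$ is Markov equivalent to $D$, then some covered edge of $D$ is reversed in $D'$.

We call $u\to v$ *nested* if $\mathrm{fa}(u)\subseteq\mathrm{pa}(v)$. An ADMG is *reduced* if no nested edge $u\to v$ is accompanied by $u\leftrightarrow v$. Every bow-free graph is reduced, but reduced graphs may have bows on all other edges. A node is *confounded* if it is an endpoint of a bidirected edge.

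**Definition 2.1.** We write $G\approx G'$ if $B=B'$, the DAGs $D$ and $D'$ are Markov equivalent, and $\mathrm{pa}(v)=\mathrm{pa}'(v)$ for every confounded node $v$.

The condition on $D$ and $D'$ is interventional Markov equivalence (Hauser & Bühlmann, 2012), for observational data together with a single-node intervention at each confounded node. If $G$ is reduced, so is every $G'\approx G$.

### 2.2 Structural equation models with unrestricted mechanisms

All densities are positive almost everywhere, and identities between functions hold almost everywhere. No smoothness is assumed. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For a density $p$ and $i\notin S$, the *quantile residual* is
$$r^p_{i|S}(x)=\Phi^{-1}\big(\mathbb P_p(X_i\le x_i\mid X_S=x_S)\big);$$
compare Rosenblatt (1952) and Patra et al. (2016).

Let $\mathcal Q(D)$ be the set of all densities $q=\prod_i q_i(x_i\mid x_{\mathrm{pa}(i)})$ on $\mathbb R^d$, with the $L^1$ metric. A *model* is a triple $\theta=(D,q,\Sigma)$, where $q\in\mathcal Q(D)$ and $\Sigma=(\sigma_{ij})$ is a positive definite correlation matrix. Put $h_i=r^q_{i|\mathrm{pa}(i)}$, and let $f_i(x_{\mathrm{pa}(i)},\cdot)$ be the inverse of $x_i\mapsto h_i(x)$. The structural equations are
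$$X_i=f_i(X_{\mathrm{pa}(i)},\varepsilon_i),\qquad \varepsilon\sim\mathcal N(0,\Sigma).\tag{1}$$
Thus $q_i$ is the density of $X_i$ under an intervention on its parents, and it is arbitrary. The Gaussian margins of $\varepsilon$ are only a normalization. The assumptions are monotonicity in the error and the Gaussian copula.

The bijection $h$ maps $q$ to $\mathcal N(0,I)$. Hence $X$ has density
$$p_\theta=q\cdot c_\Sigma(h),\qquad c_\Sigma(z)=(\det\Sigma)^{-1/2}\exp\big\{-\tfrac12z^\top(\Sigma^{-1}-I)z\big\}.\tag{2}$$
The *graph* of $\theta$ has directed part $D$ and contains $i\leftrightarrow j$ exactly when $i\neq j$ and $\sigma_{ij}\neq0$. We call $\theta$ reduced if its graph is.

Let $\mathcal A(D)$ be the set of matrices $A$ with positive diagonal whose off-diagonal entries $A_{vu}$ vanish unless $u\to v$ is nested. Two operations leave the density unchanged.

**Lemma 2.1.** *Let $\theta=(D,q,\Sigma)$ have graph $G$.*

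*(i) If $G'\approx G$, then $(D',q,\Sigma)$ has density $p_\theta$.*

*(ii) If $A\in\mathcal A(D)$ and $A\Sigma A^\top$ has unit diagonal, then replacing $h$ by $Ah$ defines a model $A\theta=(D,q^A,A\Sigma A^\top)$ with density $p_\theta$. For some $A$ depending only on $(D,\Sigma)$, the model $A\theta$ is reduced.*

Thus every distribution in the model class has a reduced representation on the same DAG.

## 3 Identifiability

A complete DAG generates every positive density, so some minimality requirement is unavoidable. Like Raskutti & Uhler (2018), we count directed edges. We show that the operations in Lemma 2.1 are then generically the only source of non-identifiability.

For $F\subseteq V$ and $g:\mathbb R^d\to\mathbb R$, define the mixed difference
$$\Delta_Fg(x,y)=\sum_{E\subseteq F}(-1)^{|E|}g(y_E,x_{V\setminus E}).$$
It vanishes if $g$ does not depend on some coordinate in $F$.

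**Definition 3.1.** Let $i\ne k$ and $S\subseteq V\setminus\{i,k\}$. A density $p$ satisfies the *separability relation* $\mathrm{Sep}(i,k\mid S)$ if $\Delta_{\{i,k\}}r^p_{i|S\cup\{k\}}=0$.

In other words, given $X_S$, a change in $X_k$ only shifts the quantile residual of $X_i$. Conditional independence is the special case of no shift.

**Assumption 3.1 (Faithfulness).** A model $\theta=(D,q,\Sigma)$ is *faithful* if the following hold.

- **(F1)** Every separability relation satisfied by $p_\theta$ is satisfied by $p_{(D,\tilde q,\Sigma)}$ for all $\tilde q\in\mathcal Q(D)$.
- **(F2)** If $F$ is a family in a DAG Markov equivalent to $D$, then the functions $\Delta_F\,r^q_{j|F\setminus\{j\}}$, $j\in F$, are linearly independent.

Condition (F1) is classical faithfulness with separability in place of conditional independence. Condition (F2) says that residuals taken in different directions contain different interactions.

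**Example 3.1.** Let $X_1=\varepsilon_1$ and $X_2=e^{bX_1}\varepsilon_2$, with error correlation $\rho$. Then
$$r^p_{2|1}=(x_2e^{-bx_1}-\rho x_1)/\sqrt{1-\rho^2}.$$
For every $\rho$, the relation $\mathrm{Sep}(2,1\mid\emptyset)$ holds exactly when $b=0$, that is, when there is no causal effect.

**Proposition 3.1.** *Fix any DAG $D$ and any positive definite correlation matrix $\Sigma$. The set of $q$ for which $(D,q,\Sigma)$ is faithful is open and dense in $\mathcal Q(D)$. If $q^1$ is in this set and $q^0\in\mathcal Q(D)$ is arbitrary, then*
$$q^t=\prod_i\big\{(1-t)q_i^0+tq_i^1\big\}$$
*is in this set for all but countably many $t\in(0,1)$.*

Integrating along rays shows that unfaithful models form a Lebesgue null set in every finite-dimensional convex family of kernels with at least one faithful member. For fixed $A$, the map $q\mapsto q^A$ is a homeomorphism (Lemma B.2). So a generic model that is not reduced has a faithful reduction.

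Additive Gaussian models with a directed edge are unfaithful, because their residuals are separable even along edges. They play the exceptional role here that linear Gaussian models play among additive ones, and our theorems do not cover them.

Now let $\theta=(D,q,\Sigma)$ be reduced and faithful, and let $\theta'=(D',q',\Sigma')$ be any reduced model with $p_{\theta'}=p_\theta$. Three lemmas compare the two.

**Lemma 3.1 (Adjacencies).** *The skeleton of $D$ is contained in that of $D'$. If $|D'|\le|D|$, the two DAGs are Markov equivalent.*

**Lemma 3.2 (A sink of one DAG).** *Let $D'$ be Markov equivalent to $D$, and let $s$ be a sink of $D'$ but not of $D$. Then $s$ and its children in $D$ are unconfounded in the graph $G$ of $\theta$. Reversing all edges out of $s$ gives a graph $G''\approx G$.*

**Lemma 3.3 (A sink of both DAGs).** *Let $D'$ be Markov equivalent to $D$, let $s$ be a sink of both, and put $W=V\setminus\{s\}$ and $Z=\{j:\mathrm{pa}(j)\ne\mathrm{pa}'(j)\}$. Suppose that $q'_W=q_W$, that $\Sigma'_{WW}=\Sigma_{WW}$, and that $\sigma_{jl}=0$ for $j\in Z$ and $l\in W\setminus\{j\}$. Then $q'=q$, $\Sigma'=\Sigma$, and all nodes of $Z$ are unconfounded.*

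Induction on the number of nodes gives the main result.

**Theorem 3.1 (Structural identifiability).** *Let $\theta=(D,q,\Sigma)$ be reduced and faithful, with graph $G$. Let $\theta'=(D',q',\Sigma')$ be reduced, with graph $G'$. Suppose that $|D'|\le|D|$, or that $\theta'$ is also faithful. Then*
$$p_{\theta'}=p_\theta\quad\Longleftrightarrow\quad G'\approx G,\quad q'=q,\quad\Sigma'=\Sigma.$$
*The model $\theta$ is the only such solution if and only if every covered edge of $D$ has a confounded endpoint.*

When the solution is unique, $p_\theta$ determines all of (1), and with it the interventional and counterfactual distributions. The criterion is the one under which single-node interventions verify a DAG (Choo et al., 2022).

Formula (2) explains why confounding helps. The factor $q$ can be refactorized over any Markov equivalent DAG. The factor $c_\Sigma(h)$ exposes the residual of each confounded node, and that residual reveals the node's parents.

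We can also drop the requirement that competing models be reduced.

**Theorem 3.2 (Parameter identifiability for arbitrary mixed graphs).** *Let $\theta=(D,q,\Sigma)$ be reduced and faithful, with graph $G$. The models with density $p_\theta$ and at most $|D|$ directed edges are exactly the models $A(D',q,\Sigma)$, where $G'\approx G$, $A\in\mathcal A(D')$, and $A\Sigma A^\top$ has unit diagonal. Among those with a given DAG $D'$, the mechanism $f_v$ is unique if and only if no nested edge of $D'$ points to $v$.*

## 4 Optimization

### 4.1 Penalized fitting

Fix $\kappa>0$. For a reduced graph $G$, let $\mathcal M_\kappa(G)$ contain the densities of all models $(D,q,\Sigma)$ with $\Sigma\succeq\kappa I$ and with off-diagonal support of $\Sigma$ inside $B$. Define
$$\Omega(G)=|D|+|B|/d^2,$$
counting each bidirected edge once. This penalty compares graphs first by their directed edges.

**Theorem 4.1 (Stability and consistency).** *Let $\theta=(D,q,\Sigma)$ be reduced and faithful, with graph $G$, density $p$ and $\Sigma\succeq\kappa I$. There is $\delta>0$ such that $p$ has $L^1$ distance at least $\delta$ from $\mathcal M_\kappa(G')$ for every reduced $G'\not\approx G$ with $\Omega(G')\le\Omega(G)$. Consequently, the graphs $G'\approx G$ are exactly the reduced graphs that minimize either of the following scores:*

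*(i) $\inf_{p'\in\mathcal M_\kappa(G')}\mathrm{KL}(p\,\|\,p')+\lambda\Omega(G')$, if $0<\lambda<\delta^2/(2d^2)$;*

*(ii) $\inf_{p'\in\mathcal M_\kappa(G')}\|\hat p-p'\|_1+\lambda\Omega(G')$, if $\|\hat p-p\|_1\le\eta$ and $d^2\eta<\lambda<(\delta-2\eta)/d^2$.*

*Moreover, if $G'\approx G$ and models $(D',q^n,\Sigma^n)$ as in the definition of $\mathcal M_\kappa(G')$ have densities tending to $p$ in $L^1$, then $\Sigma^n\to\Sigma$ and $\|q^n-q\|_1\to0$.*

Score (i) is the penalized population likelihood. Unlike the objective of Anonymous (2026), it needs no non-linearity regularizer. Score (ii) is consistent for any density estimator with $L^1$ error $O_P(\eta_n)$, provided $\lambda_n\to0$ and $\eta_n/\lambda_n\to0$.

### 4.2 Sink removal under dense confounding

When confounding is dense, most of the search over graphs can be avoided.

**Proposition 4.1.** *Let $\theta$ be faithful. Suppose that $(\Sigma_{WW}^{-1})_{sk}\ne0$ whenever $W$ is ancestral and $s,k\in W$ are non-adjacent. Then, for ancestral $W$ and distinct $s,k\in W$,*
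$$\mathrm{Sep}(s,k\mid W\setminus\{s,k\})\quad\Longleftrightarrow\quad s\text{ has no child in }W\text{ and }k\notin\mathrm{pa}(s).$$
*If $B$ joins all non-adjacent pairs, the hypothesis on $\Sigma$ holds for almost every correlation matrix supported on $B$.*

Start with $W=V$. Whenever such a relation holds, read off the parents of $s$ and delete $s$ from $W$. This takes at most $d^3$ checks, whatever the degrees of the graph. It stops only when $W$ is a single family.

## 5 Conclusion

With a Gaussian error copula, additive noise is not needed for causal discovery under latent confounding. For generic mechanisms, a confounded node gives the same information about the graph as an intervention, and the remaining ambiguity is described completely by Lemma 2.1. Some restriction on the copula is necessary, since otherwise the empty DAG explains every distribution. It is open which other copula families behave in the same way. Our consistency result is pointwise, and we have not studied convergence rates or empirical performance.

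## A Examples

**Example A.1.** On two nodes, the edge $1\to2$ is nested and covered. Neither its direction nor an error correlation is identifiable. Now add a third node with $1\leftrightarrow3$ and $2\leftrightarrow3$. This bow-free graph entails no conditional independence. By Theorem 3.1, the graph and all mechanisms are generically identified among sparsest reduced models.

**Example A.2.** Consider the chain $1\to2\to\dots\to d$ with $d\ge3$ and all errors correlated. Every edge is a bow, and no variable is a valid instrument. The only nested edge is $1\to2$. Reduction therefore changes only $\varepsilon_2$, and node 1 remains confounded. By Theorems 3.1 and 3.2, generically the chain is the unique sparsest DAG and $f_3,\dots,f_d$ are identified.

## B Proofs

### B.1 Basic properties

Call $g(x_i,x_S)$ *admissible* if, for almost every $x_S$, the map $x_i\mapsto g$ is a locally absolutely continuous bijection of $\mathbb R$ with almost everywhere positive derivative. These are exactly the quantile residuals of positive kernels, the kernel being $\phi(g)\partial_ig$. Hence admissible functions $h_i(x_i,x_{\mathrm{pa}(i)})$, $i\in V$, specify an element $q\in\mathcal Q(D)$. A density $p$ equals $p_{(D,q,\Sigma)}$ exactly when $h(X)\sim\mathcal N(0,\Sigma)$ under $p$.

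*Proof of Lemma 2.1.* (i) The function $c_\Sigma$ depends only on the coordinates of confounded nodes. At those nodes $h_i'=h_i$, so (2) is unchanged.

(ii) The relation $\mathrm{fa}(u)\subseteq\mathrm{pa}(v)$ is transitive, so $\mathcal A(D)$ is a group. The function $(Ah)_v$ is a positive multiple of $h_v$ plus a function of $x_{\mathrm{pa}(v)}$, so it is admissible. Also $Ah(X)\sim\mathcal N(0,A\Sigma A^\top)$. This proves the first claim.

For the second, let $(A\varepsilon)_v$ be the standardized residual from regressing $\varepsilon_v$ on those $\varepsilon_u$ for which $u\to v$ is nested. For each such $u$, transitivity puts $(A\varepsilon)_u$ in the span of these regressors. It is therefore uncorrelated with $(A\varepsilon)_v$. ∎

**Lemma B.1.** *Let $W$ be ancestral. The $W$-margin of $p=p_\theta$ is the density of $\theta_W=(D_W,q_W,\Sigma_{WW})$, which is reduced if $\theta$ is and faithful if $\theta$ is. If $i\in W$ has no child in $W$ and $S=W\setminus\{i\}$, then*
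$$r^p_{i|S}=h_i/\tau-\gamma^\top h_S,\qquad\tau^2=1-\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Si},\qquad\gamma=\Sigma_{SS}^{-1}\Sigma_{Si}/\tau.\tag{3}$$
*In particular, $\mathrm{Sep}(i,k\mid W\setminus\{i,k\})$ holds for all $k\in W\setminus\mathrm{fa}(i)$.*

*Proof.* The equations indexed by $W$ form a closed system with unchanged parent sets. This gives the statements on the margin and on reducedness. Condition (F1) is inherited because every element of $\mathcal Q(D_W)$ is the margin of an element of $\mathcal Q(D)$. For (F2), a DAG Markov equivalent to $D_W$ extends to one Markov equivalent to $D$ by keeping the parents of the nodes outside $W$.

The set $S$ is ancestral, so $X_S$ and $\varepsilon_S$ determine each other. Thus
$$\mathbb P(X_i\le x_i\mid X_S=x_S)=\mathbb P(\varepsilon_i\le h_i(x)\mid\varepsilon_S=h_S(x)),$$
which gives (3). Finally, $h_i$ does not involve $x_k$ and $h_S$ does not involve $x_i$. ∎

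**Lemma B.2.** *If positive densities $p^n$ tend in $L^1$ to a positive density $p$, then all their quantile residuals converge almost everywhere along a subsequence. For fixed $D,\Sigma$ and $A\in\mathcal A(D)$, the map $q\mapsto p_{(D,q,\Sigma)}$ is continuous and $q\mapsto q^A$ is a homeomorphism.*

*Proof.* Along a subsequence, $\int|p^n_{S\cup\{i\}}-p_{S\cup\{i\}}|\,dx_i\to0$ for almost every $x_S$. So the conditional distribution functions converge.

Now let $q^n\to q$. Every subsequence has a further subsequence along which $q^n\to q$ and $h^n\to h$ almost everywhere. Apply Scheffé's lemma to (2) and to
$$q^A=q\det(A)\exp\{(|h|^2-|Ah|^2)/2\}.$$
The inverse of $q\mapsto q^A$ is given by $A^{-1}$. ∎

### B.2 Proof of Proposition 3.1

We interpolate between kernels, as Boeken et al. (2024) do for classical faithfulness. Here the dependence on $t$ is analytic rather than polynomial.

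Functions $g_1,\dots,g_m$ are linearly independent modulo null sets exactly when $\det(g_j(z_l))_{j,l}$ is not almost everywhere zero. Hence faithfulness is a finite list of requirements $\Gamma(q)\ne0$. There is one for each family in (F2), and one for each separability relation that fails for some $\tilde q$. Each $\Gamma(q)$ is a measurable function on a Euclidean space. It is a polynomial in residuals of $q$ or $p_{(D,q,\Sigma)}$, evaluated at subvectors of its argument. By Lemma B.2, each set $\{q:\Gamma(q)=0\}$ is closed.

*Step 1: each requirement can be met.* For (F1) this holds by definition. For (F2) it is trivial if $|F|=1$. Otherwise, let $\psi=1_{(0,1]}-1_{[-1,0]}$ and $\Psi(z)=\int_{-\infty}^z\psi\phi$, and take
$$q(x)=\Big\{1+\tfrac12\prod_{j\in F}\psi(x_j)\Big\}\prod_{j\in V}\phi(x_j).$$
This factorizes over any DAG in which $F$ is a family, so $q\in\mathcal Q(D)$. The function
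$$g_j(x)=r^q_{j|F\setminus\{j\}}(x)-x_j=\Phi^{-1}\Big(\Phi(x_j)+\tfrac12\Psi(x_j)\prod_{l\in F\setminus\{j\}}\psi(x_l)\Big)-x_j$$
vanishes unless $x_F\in[-1,1]^F$. So $\Delta_Fr^q_{j|F\setminus\{j\}}(x,y)=g_j(x)$ when all coordinates of $y$ exceed 1.

As $x_F\to0$ in the open orthant with signs $(e_l)$, we have $g_j(x)\to b\prod_{l\in F\setminus\{j\}}e_l$, where $b=\Phi^{-1}(\frac12+\frac12\Psi(0))\ne0$. These products are distinct characters of $\{\pm1\}^F$. Hence the $g_j$ are linearly independent.

*Step 2: analyticity in $t$.* Let $q^0,q^1\in\mathcal Q(D)$ be arbitrary. For real $z$, put $\rho=1/(4+4|z|)$. For complex $w$ with $|w|\le\rho$,
$$|\phi(z+w)/\phi(z)-1|\le e^{1/4}-1<\tfrac12.$$
So $\Phi$ is injective on the disc of radius $\rho$ about $z$. By Rouché's theorem, its image contains the open disc of radius $\rho\phi(z)/2$ about $\Phi(z)$. The Mills ratio bound
$$\min\{\Phi(z),1-\Phi(z)\}\le3\phi(z)/(1+|z|)$$
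now shows that $\Phi^{-1}$ extends holomorphically to the disc of radius $\min\{u,1-u\}/24$ about any $u\in(0,1)$. On that disc it stays within distance 1 of $\Phi^{-1}(u)$.

Fix $t_0\in(0,1)$, and let $U_i^t$ be the conditional distribution function of $q_i^t=(1-t)q_i^0+tq_i^1$. For complex $t$ with $|t-t_0|<\min\{t_0,1-t_0\}/24$,
$$|q_i^t|\le2q_i^{t_0},\qquad|U_i^t-U_i^{t_0}|<\min\{U_i^{t_0},1-U_i^{t_0}\}/24.$$
On this disc, which does not depend on $x$, the function $h_i^t=\Phi^{-1}(U_i^t)$ is holomorphic in $t$ and satisfies $|h_i^t-h_i^{t_0}|\le1$. Therefore $p^t=q^tc_\Sigma(h^t)$ is holomorphic in $t$, and
$$|p^t|\le C\,p^{t_0}\exp(C|h^{t_0}|)$$
for a constant $C$. The bound is integrable because $h^{t_0}$ is Gaussian under $p^{t_0}$.

By Fubini's theorem and dominated convergence, both $p_S^t(x_S)$ and $\int_{-\infty}^{x_i}p^t_{S\cup\{i\}}(y_i,x_S)\,dy_i$ are holomorphic in $t$ for almost every $x_S$. Countably many such discs cover $(0,1)$. Thus, at almost every point, each residual of $p^t$ is real analytic in $t\in(0,1)$. Taking $\Sigma=I$ gives the same for $q^t$. So $\Gamma(q^t)$ is real analytic in $t$ at almost every point.

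*Step 3: conclusion.* Suppose $\Gamma(q^t)=0$ for uncountably many $t$. Choose a countable set of such $t$ with an accumulation point in $(0,1)$. The identity theorem gives $\Gamma(q^t)=0$ for all $t\in(0,1)$, and closedness gives $\Gamma(q^1)=0$.

Hence, if $\Gamma(q^1)\ne0$, only countably many $t$ are exceptional. By Step 1, and since $q^t\to q^0$ as $t\to0$, each set $\{\Gamma\neq0\}$ is open and dense. So is their finite intersection. ∎

### B.3 When separability fails

Suppose $p$ satisfies $\mathrm{Sep}(i,k\mid S)$. Fixing a typical $y$ in Definition 3.1 gives
$$r^p_{i|S\cup\{k\}}=a(x_i,x_S)+b(x_k,x_S)$$
with $a$ admissible. Both sides are continuous in $x_i$, and differentiation gives
$$p(x_i\mid x_k,x_S)=\phi(a+b)\,\partial_ia,\qquad\Delta_{\{i,k\}}\log p_{S\cup\{i,k\}}=-\Delta_{\{i\}}a\cdot\Delta_{\{k\}}b.\tag{4}$$
The second identity is the rank-one association model of Goodman (1979). The cases of the next lemma parallel adjacency and orientation faithfulness (Ramsey et al., 2006).

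**Lemma B.3.** *A faithful model violates $\mathrm{Sep}(i,k\mid S)$ in each of the following cases:*

*(a) $i$ and $k$ are adjacent;*

*(b) $i\to m\leftarrow k$ for some $m\in S$;*

*(c) $D$ has a path $i-m-k$ on which $m$ is a non-collider, and $m\notin S$.*

*Proof.* By (F1), it suffices to find one element of $\mathcal Q(D)$ for which the relation fails with the given $\Sigma$. Put $W=S\cup\{i,k\}$. Say that a positive function $g$ on a box in $\mathbb R^W$ has property (R) if the matrix
$$M=\Big(\log\frac{g(x_i^\mu,x_k^\nu,x_S)\,g(x_i^0,x_k^0,x_S)}{g(x_i^\mu,x_k^0,x_S)\,g(x_i^0,x_k^\nu,x_S)}\Big)_{\mu,\nu=1,2}$$
is singular for almost all arguments. By (4), separability implies (R) for $p_W$. Property (R) is preserved by smooth coordinatewise changes of variables, restriction to boxes, constant factors, and almost everywhere limits that are positive and finite.

We first build a positive mass function $\pi$ on $\mathbb Z_3^V$ that factorizes over $D$. Let $\xi$ have law $(\frac12,\frac14,\frac14)$ on $\mathbb Z_3$. In cases (a) and (c), let the head of each listed edge equal its tail plus an independent copy of $\xi$. In case (b), let $Y_m=Y_i-Y_k+\xi$. All remaining variables are independent and uniform. In each case, $\pi_W(y_i,y_k,0_S)$ takes one value $\alpha$ when $y_i=y_k$ and another value $\beta\neq\alpha$ otherwise. At the arguments $0,1,2$ this gives the nonsingular matrix
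$$M=\log(\alpha/\beta)\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
So $g^*(u)=3^{|W|}\pi_W(\lfloor3u\rfloor)$ fails (R) on $(0,1)^W$.

We now embed $\pi$ at a scale where the copula is nearly constant. Use the coordinates $u_j=\Phi(x_j)$, and let
$$q^N(u)=3^d\,\pi(\lfloor3Nu\rfloor\bmod3).$$
This density factorizes over $D$, and each of its kernels gives mass $1/N$ to every interval $[l/N,(l+1)/N]$. Its vector $U^N$ of conditional distribution functions therefore preserves every grid cube of side $1/N$. It also maps $q^N$ to the uniform law.

Write $c(u)=c_\Sigma(\Phi^{-1}(u))$, and let $c_N$ be obtained by averaging $c$ over each grid cube. The model density is $p^N=q^Nc(U^N)$. Put $\bar p^N=q^Nc_N=q^Nc_N(U^N)$. Then
$$\|p^N-\bar p^N\|_1=\|c-c_N\|_1=:\eta_N\to0.$$
On each grid cube $Q\subset(0,1)^W$, the margin $\bar p_W^N$ is a positive multiple of a rescaled copy of $g^*$. Summing over cubes shows that some $Q$ satisfies
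$$\int_Q|p_W^N-\bar p_W^N|\le\eta_N\int_Q\bar p_W^N.$$
Restrict $p_W^N$ to this cube, rescale it to the unit cube, and divide by the corresponding multiple. The resulting functions tend to $g^*$ in $L^1$, hence almost everywhere along a subsequence. So some $p_W^N$ fails (R). ∎

**Lemma B.4.** *In a faithful model, let $s$ have a child. Put $T=\{s\}\cup\mathrm{ch}(s)$, $F=\bigcup_{l\in T}\mathrm{fa}(l)$ and $K=\Sigma^{-1}$. If $K_{Tj}\ne0$ and $k\in\mathrm{fa}(j)\setminus F$, then $\mathrm{Sep}(s,k\mid V\setminus\{s,k\})$ fails.*

*Proof.* Again one choice of mechanisms suffices. Note that $j,k\notin T$. Start from $h_l=x_l$ for all $l$. If $K_{Tk}\neq0$, put $w=K_{Tk}$. Otherwise $k\in\mathrm{pa}(j)$; replace $h_j$ by $x_j+x_k$ and put $w=K_{Tj}$. Since $w\ne0$, we can choose a child $t$ of $s$ with $(w_s,w_t)\ne(0,0)$. Replace $h_t$ by $x_t+x_s^2$.

The resulting density is proportional to $\exp(-h^\top Kh/2)$. With all coordinates except $x_s$ and $x_k$ fixed, its logarithm is
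$$P(x_s)-x_k(w_sx_s+w_tx_s^2)+\text{a function of }x_k,$$
where $P$ is a quartic polynomial with leading coefficient $-K_{tt}/2\ne0$.

Suppose the relation holds. By the second identity in (4), $a$ is a non-constant affine function of $w_sx_s+w_tx_s^2$. Since $a$ is increasing in $x_s$, we get $w_t=0$, so $a$ is affine in $x_s$. By the first identity, the conditional law of $X_s$ is Gaussian. This contradicts $\deg P=4$. ∎

### B.4 Identifiability

*Proof of Lemma 3.1.* Let $i,k$ be non-adjacent in $D'$, labeled so that $i$ is not a $D'$-ancestor of $k$. Let $S$ contain all other nodes that are $D'$-ancestors of $i$ or $k$. Lemma B.1, applied to $\theta'$, gives $\mathrm{Sep}(i,k\mid S)$. By Lemma B.3(a), $i$ and $k$ are non-adjacent in $D$.

If $|D'|\le|D|$, the skeletons are therefore equal. Let $m$ be a common neighbor of such a pair $i,k$. If $m$ is a non-collider in $D'$, then $m\in S$, and by (b) it is a non-collider in $D$. If $m$ is a collider in $D'$, then $m\notin S$ by acyclicity, and by (c) it is a collider in $D$. ∎

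*Proof of Lemma 3.2.* Put $R=\mathrm{pa}(s)$ and $T=\{s\}\cup\mathrm{ch}(s)$, and let $t\in\mathrm{ch}(s)$. Every other neighbor $y$ of $s$ is adjacent to $t$, since otherwise $t\to s\leftarrow y$ would be a v-structure of $D'$ only. Every parent $y\neq s$ of $t$ is adjacent to $s$, since otherwise $s\to t\leftarrow y$ would be a v-structure of $D$ only. By acyclicity, we can list $T$ as $t_0=s,t_1,\dots,t_m$ with
$$\mathrm{pa}(t_l)=R\cup\{t_0,\dots,t_{l-1}\}.\tag{5}$$

The set $F$ of Lemma B.4 is thus $R\cup T=\mathrm{fa}'(s)$. Since $s$ is a sink of $D'$, Lemma B.1 gives $\mathrm{Sep}(s,k\mid V\setminus\{s,k\})$ for all $k\notin F$. By Lemma B.4, $K_{Tj}=0$ unless $\mathrm{fa}(j)\subseteq F$.

Let $J=\{j\notin T:\mathrm{fa}(j)\subseteq F\}$. Each $j\in J$ lies in $R$, and acyclicity gives $\mathrm{fa}(j)\subseteq R$. By (5), every pair in $J\times T$ and every pair within $T$ is joined by a nested edge. As $\theta$ is reduced, $\Sigma_{JT}=0$ and $\Sigma_{TT}=I$. Therefore
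$$I=(K\Sigma)_{TT}=K_{TT}\Sigma_{TT}+K_{TJ}\Sigma_{JT}=K_{TT}.$$
With $T^c=V\setminus T$, the Schur complement formula gives $K_{TT}^{-1}=I-\Sigma_{TT^c}\Sigma_{T^cT^c}^{-1}\Sigma_{T^cT}$. Hence $\Sigma_{TT^c}=0$, and all nodes of $T$ are unconfounded.

Finally, reverse $s\to t_1,\dots,s\to t_m$ in this order. By (5), each edge is covered when it is reversed. Only nodes of $T$ change their parents, so $G''\approx G$. ∎

*Proof of Lemma 3.3.* The skeletons agree, so $R:=\mathrm{pa}(s)=\mathrm{pa}'(s)$. Since $q'_W=q_W$, we have $h'_j=r^q_{j|\mathrm{pa}'(j)}$ for $j\in W$, and $h'_j=h_j$ for $j\in W\setminus Z$. Applying (3) to both models gives
$$\frac{h_s}{\tau}-\frac{h'_s}{\tau'}=\sum_{j\in W\setminus Z}(\gamma_j-\gamma'_j)h_j+\sum_{j\in Z}\gamma_jh_j-\sum_{j\in Z}\gamma'_jh'_j.\tag{6}$$
The right side is a combination of residuals $r^q_{j|F\setminus\{j\}}$ with distinct index pairs $(j,F)$. Each $F\subseteq W$ is a family of $D$ or $D'$.

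We claim that all coefficients with $F\not\subseteq R$ vanish. Otherwise, choose an inclusion-maximal such $F$ that carries a non-zero coefficient, and apply $\Delta_F$ to (6). This removes the left side, which depends only on $x_{R\cup\{s\}}$. It also removes every non-zero term belonging to another family. What remains contradicts (F2).

For $j\in Z$, the hypothesis on $\Sigma_{WW}$ gives $\gamma_j=\sigma_{js}/\tau$. This vanishes by the claim if $\mathrm{fa}(j)\not\subseteq R$, and by reducedness if $\mathrm{fa}(j)\subseteq R$. Likewise $\gamma_j'=0$. In particular, the nodes of $Z$ are unconfounded.

It follows that $\gamma-\gamma'$ is supported on $J=\{j\in W\setminus Z:\mathrm{fa}(j)\subseteq R\}$. The edges from $J$ to $s$ are nested in both DAGs, so
$$\Sigma_{JJ}(\gamma-\gamma')_J=\Sigma_{Js}/\tau-\Sigma'_{Js}/\tau'=0.$$
Thus $\gamma=\gamma'$, and (6) becomes $h_s/\tau=h_s'/\tau'$. Both $h_s(X)$ and $h'_s(X)$ have unit variance, so $\tau=\tau'$ and $h_s=h_s'$. This gives $q'=q$ and $\Sigma'_{Ws}=\tau\Sigma_{WW}\gamma=\Sigma_{Ws}$. ∎

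*Proof of Theorem 3.1.* Sufficiency is Lemma 2.1(i). Conversely, let $p_{\theta'}=p_\theta$. If $\theta'$ is faithful, Lemma 3.1 with the roles exchanged gives $|D'|\le|D|$. In either case, $D$ and $D'$ are Markov equivalent.

We use induction on $d$, the case $d=1$ being trivial. Let $s$ be a sink of $D'$. If it is not a sink of $D$, replace $G$ by the graph $G''\approx G$ of Lemma 3.2. The model $(D'',q,\Sigma)$ is reduced. It is also faithful: Lemma 2.1(i) gives $p_{(D'',\tilde q,\Sigma)}=p_{(D,\tilde q,\Sigma)}$ for all $\tilde q$, and (F2) involves $D$ only through its Markov equivalence class.

So we may assume that $s$ is a sink of both DAGs. By Lemma B.1, the induction hypothesis applies to the margins on $V\setminus\{s\}$. It supplies the hypotheses of Lemma 3.3, which gives $q'=q$, $\Sigma'=\Sigma$ and $G'\approx G$.

For the last statement, a covered edge with two unconfounded endpoints can be reversed within the class of $G$. Conversely, if $G'\approx G$ and $D'\ne D$, some covered edge of $D$ is reversed in $D'$. Both endpoints change their parents, so both are unconfounded. ∎

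*Proof of Theorem 3.2.* The listed models have density $p_\theta$ by Lemma 2.1. Conversely, let $\theta'$ have this density and at most $|D|$ directed edges. Choose $A'\in\mathcal A(D')$ such that $A'\theta'$ is reduced. By Theorem 3.1, $A'\theta'=(D',q,\Sigma)$, and its graph is equivalent to $G$. Take $A=(A')^{-1}$.

Let $h'$ be the residual vector of $(D',q,\Sigma)$. If no nested edge points to $v$, the unit diagonal of $A\Sigma A^\top$ forces $(Ah')_v=h'_v$. If $u\to v$ is nested, then $\sigma_{uv}=0$. Replacing $h'_v$ by $(h'_v+h'_u)/\sqrt2$ then changes $f_v$ without changing the density. ∎

### B.5 Learning

*Proof of Theorem 4.1.* Fix a reduced graph $G'$. Suppose that models $(D',q^n,\Sigma^n)$, as in the definition of $\mathcal M_\kappa(G')$, have densities $p^n\to p$. Label the nodes in a topological order of $D'$, and put $e^n_i=r^{p^n}_{i|[i-1]}$ and $e_i=r^p_{i|[i-1]}$. By (3), $h^n=L^ne^n$, where $L^n$ is the lower Cholesky factor of $\Sigma^n$.

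By compactness and Lemma B.2, along a subsequence $\Sigma^n\to\Sigma'=LL^\top\succeq\kappa I$, while $p^n\to p$ and $h^n\to h':=Le$ almost everywhere. As a limit, $h'_i$ depends only on $x_{\mathrm{fa}'(i)}$. It is admissible, because it equals $L_{ii}e_i$ plus a function of earlier coordinates. Under $p$ we have $e(X)\sim\mathcal N(0,I)$, so $h'(X)\sim\mathcal N(0,\Sigma')$. Thus $p$ is the density of a reduced model $(D',q',\Sigma')$ whose bidirected edges lie in $B'$.

If $\Omega(G')\le\Omega(G)$, then $|D'|\le|D|$ and Theorem 3.1 applies. It gives $\Sigma'=\Sigma$, $q'=q$ and $(V,D',B)\approx G$. Since $B\subseteq B'$, the bound on $\Omega$ forces $B'=B$, so $G'\approx G$. There are finitely many graphs, which proves the existence of $\delta$.

Along the same subsequence, $q^n=p^n/c_{\Sigma^n}(h^n)\to q$ almost everywhere, hence in $L^1$ by Scheffé's lemma. The argument applies to every subsequence, which proves convergence of the parameters.

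All graphs $G'\approx G$ have the same penalty and, by Lemma 2.1(i), the same set $\mathcal M_\kappa$. Their score is $\lambda\Omega(G)$ in (i) and at most $\eta+\lambda\Omega(G)$ in (ii). A graph with a larger penalty scores at least $\lambda\Omega(G)+\lambda/d^2$. Every remaining graph scores at least $\delta^2/2$ in (i), by Pinsker's inequality, and at least $\delta-\eta$ in (ii). Since $\Omega(G)<d^2$, the conditions on $\lambda$ make all these scores strictly larger. ∎

*Proof of Proposition 4.1.* By Lemma B.1, we may take $W=V$. If $s$ is a sink, the claim follows from Lemmas B.1 and B.3(a).

Suppose $s$ has a child, and define $F$ as in Lemma B.4. A node $k\in F\setminus\{s\}$ is adjacent to $s$ or shares a child with it, so the relation fails by Lemma B.3. A node $k\notin F$ is not adjacent to $s$, so $K_{sk}\ne0$. The relation then fails by Lemma B.4 with $j=k$.

Finally, $(\Sigma_{WW}^{-1})_{sk}$ is a rational function of the free entries of $\Sigma$. It is non-zero when $\sigma_{sk}$ is the only non-zero correlation, so it vanishes only on a null set. ∎
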